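# CENTRAL SOLUTIONS OF CONVEX PROGRAMS IN LARGE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Mangasarian showed that a solvable convex program on $R^n$ has a solution at which the subdifferential of the objective equals the intersection of the subdifferentials at all solutions. We ask how large a Banach space can be if this holds for all its solvable convex programs with closed feasible region and lower semicontinuous objective. The property is equivalent to the absence of support sets in the sense of Rolewicz, so the density of the space is at most the continuum $\mathfrak c$. Two examples show that this bound can be attained. The first is a non-separable space with the property, constructed from the hypothesis $\mathfrak b=\aleph_1$, and hence from the continuum hypothesis. The second shows that it is consistent with ZFC that $\mathfrak c=\aleph_2$ and that a space of density $\aleph_2$ has the property. Thus the bound $\aleph_1$, known for spaces $C(K)$, cannot be proved for general Banach spaces.

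convex programs * solution sets * subdifferentials * support sets

This work concerns the range of validity of Mangasarian's description of the solution set of a non-smooth convex program [12, Lemma 1a and Theorem 1a]. In $R^n$, the subdifferentials of the objective at the solutions have a common element, and their intersection is the subdifferential at one suitably chosen solution. The first assertion survives in every Banach space, provided that the objective is subdifferentiable at each solution. The second depends on the space, and it leads to Rolewicz's problem [13] on convex sets consisting of support points. That reduction is elementary (Theorem 1). Our main results are two examples of large spaces in which the second assertion holds (Theorems 2 and 3). To our knowledge, the first is the only non-separable space without support sets obtained from the continuum hypothesis alone, and the second is the only one of density above $\aleph_1$.

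Throughout, $E$ is a real Banach space. Its *density* is the least cardinality of a dense subset. A *convex program* is a problem $\min_{x\in X}f(x)$ in which $X\subset E$ is closed and convex, $f:E\to(-\infty,\infty]$ is convex and lower semicontinuous, and the minimum is finite and attained. The solution set $\bar X$ is then closed and convex. We call a solution $\bar x$ *central* if
$$\partial f(\bar x)=\bigcap_{x\in\bar X}\partial f(x).$$

Since $f$ is constant on $\bar X$, for $x,z\in\bar X$ and $v\in\partial f(z)$ we have
$$v(x-z)\le0,\qquad\text{and}\qquad v\in\partial f(x)\iff v(x-z)=0.\tag{1}$$
Countably many points $x_i$ of a closed convex set $S$ always have a *mixture*. By this we mean an absolutely convergent sum $z=\sum\lambda_ix_i\in S$ with $\lambda_i>0$ and $\sum\lambda_i=1$. A continuous linear functional that attains its maximum over $S$ at $z$ attains it at every $x_i$.

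We first dispose of the existence of a common subgradient. Burke and Ferris [4] showed, in locally convex spaces, that the subgradients which satisfy the minimum principle are the same at every solution. The following lemma does not assume that such subgradients exist.

**Lemma 1.** *If $\partial f(x)\ne\emptyset$ at every solution of a convex program, then $\bigcap_{x\in\bar X}\partial f(x)\ne\emptyset$.*

**Proof.** Suppose that for each $n$ there is a finite set $D_n\subset\bar X$ whose points have no common subgradient of norm at most $n$. Let $z$ be a mixture of $\bigcup_nD_n$ and let $v\in\partial f(z)$. By (1), $v$ is a subgradient at every point of every $D_n$, which is absurd for $n\ge\|v\|$. Hence for some $n$ the weak* compact sets $\{v\in\partial f(x)\mid\|v\|\le n\}$, $x\in\bar X$, have the finite intersection property. $\square$

Central solutions need not exist. On the Hilbert space $\ell_2(\Gamma)$ with $\Gamma$ uncountable, let $f$ be the distance to the non-negative orthant. Every minimizer has a zero coordinate. The negative of that coordinate functional is a subgradient there, but not at all minimizers.

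To describe the obstruction in general, call $z$ a *proper support point* of $S$ if some $v\in E^*$ that is not constant on $S$ attains its maximum over $S$ at $z$. A *support set* is a non-empty closed convex set consisting of proper support points. A *semi-biorthogonal sequence* is a family $(y_\alpha,\varphi_\alpha)\in E\times E^*$, indexed by the countable ordinals $\alpha<\omega_1$, such that
$$\varphi_\alpha(y_\beta)=0\quad(\beta<\alpha),\qquad\varphi_\alpha(y_\alpha)=1,\qquad\varphi_\alpha(y_\beta)\ge0\quad(\beta>\alpha).\tag{2}$$
In the next theorem the equivalence of (c) and (d) is due to Borwein and Vanderwerff [2], the separable case of (c) is due to Rolewicz [13], and the density bound is folklore. We include the short proofs. The points that replace the relative interior of [12] are the quasi relative interior points of [1].

**Theorem 1** (Spaces in which central solutions exist). *The following are equivalent.*

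(a) *Every convex program in $E$ has a central solution.*

(b) *Every convex program with $X=E$ and $f$ Lipschitz has a central solution.*

(c) *$E$ contains no support set.*

(d) *$E$ has no semi-biorthogonal sequence.*

*These conditions hold when $E$ is separable, pass to closed subspaces, and imply that the density of $E$ is at most $\mathfrak c$.*

**Proof.** Clearly (a) implies (b).

((b) $\Rightarrow$ (c)) Let $S$ be a support set and let $f$ be the distance to $S$, so that $\bar X=S$. Let $v$ have norm one and support $S$ properly at $z$. For $y\in E$ and $x\in S$ we have $v(y-z)\le v(y-x)\le\|y-x\|$. Hence $v\in\partial f(z)$, and by (1) the point $z$ is not central.

((c) $\Rightarrow$ (a)) By (1), any point of $\bar X$ that is not a proper support point of $\bar X$ is central.

((c) $\Rightarrow$ (d)) Given (2), let $S$ be the closed convex hull of the $y_\alpha$. Each $z\in S$ lies in the closed span of countably many of them. For large $\alpha$, the functional $-\varphi_\alpha$ therefore supports $S$ properly at $z$.

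((d) $\Rightarrow$ (c)) Let $S$ be a support set, translated so that $0\in S$. Given $y_\beta\in S$ for $\beta<\alpha$, take a mixture of these points and $0$. Choose $\varphi_\alpha$ that is non-constant on $S$ and is minimized over $S$ at this mixture. It vanishes at all earlier $y_\beta$ and is non-negative on $S$. After scaling, it equals $1$ at some $y_\alpha\in S$. This recursion yields (2).

A separable space satisfies (d), because in (2) each $y_\alpha$ lies outside the closed span of its predecessors. Condition (c) passes to closed subspaces by the Hahn–Banach theorem.

Finally, let the density exceed $\mathfrak c$. Then the common kernel of any countable subset of $E^*$ is non-separable. Otherwise countably many functionals would separate the points of $E$, and $E$ would have at most $\mathfrak c$ elements. We can therefore recursively choose $y_\alpha\in\bigcap_{\beta<\alpha}\ker\varphi_\beta$ outside the closed span of the earlier $y_\beta$, and then choose $\varphi_\alpha$ so that (2) holds. $\square$

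Central solutions are exactly what is needed for the description of $\bar X$ by inclusion of subdifferentials in [12, Theorem 1a].

**Corollary 1** (Description of the solution set from one solution). *Let $\bar x$ solve a convex program and let $\partial f(\bar x)\ne\emptyset$. Then*
$$\bar X=\{x\in X\mid\partial f(\bar x)\subset\partial f(x),\ v(x-\bar x)=0\text{ for some }v\in\partial f(\bar x)\}$$
*if and only if $\bar x$ is central.*

**Proof.** Any $x$ in the right hand side satisfies $f(\bar x)\ge f(x)+v(\bar x-x)=f(x)$, and so is a solution. By (1), the opposite inclusion says precisely that $\bar x$ is central. $\square$

It remains to ask which densities up to $\mathfrak c$ can occur in Theorem 1. Todorcevic [15] proved that under Martin's Maximum every non-separable Banach space has an uncountable biorthogonal system, and so fails (d). Provided that this axiom is consistent, no non-separable example can be built in ZFC alone. Examples of density $\aleph_1$ were obtained by forcing by Koszmider [9] and by Lopez-Abad and Todorcevic [11]. Under the continuum hypothesis, Džamonja and Juhász [5] obtained a partial result, which restricts semi-biorthogonal sequences of a special form.

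Our first example uses a consequence of the continuum hypothesis, written $\mathfrak b=\aleph_1$. It says that there are increasing functions $g_\alpha:\mathbb N\to\mathbb N$, $\alpha<\omega_1$, such that $g_\beta$ eventually exceeds $g_\alpha$ whenever $\alpha<\beta$, while no single function eventually exceeds them all. In that case no function eventually exceeds uncountably many of them.

We also fix injections $\iota_\beta:\beta\to\mathbb N$, $\beta<\omega_1$, such that for each $\delta<\omega_1$ there are only countably many restrictions $\iota_\beta|\delta$. These exist in ZFC by the usual construction of an Aronszajn tree [10, Chapter II]. For $\alpha\neq\beta$ let $\Delta(\alpha,\beta)$ be the least $n$ with $g_\alpha(n)\ne g_\beta(n)$, and put $\Delta(\beta,\beta):=\infty$. Define
$$H(\beta):=\{\alpha<\beta\mid\iota_\beta(\alpha)\le g_\beta(\Delta(\alpha,\beta))\},\qquad W_n(\beta):=\{\gamma<\omega_1\mid\Delta(\gamma,\beta)\ge n\}.$$
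Each set $H(\beta)\setminus W_n(\beta)$ is finite. The sets $H(\beta)$ and the next lemma come from Todorcevic [14, Chapter 2].

**Lemma 2** [14]. *Let $k\ge1$, and let $a^\xi=(a_1^\xi<\dots<a_k^\xi)$ be uncountably many pairwise disjoint tuples of countable ordinals. Then there are $\xi,\eta$ with $a_i^\xi\in H(a_i^\eta)$ for all $i$.*

**Proof.** Write $g_i^\xi$ for $g_{a_i^\xi}$. Say that $\xi$ fits a tuple $(t_1,\dots,t_k)$ of finite sequences if each $t_i$ is an initial segment of $g_i^\xi$. Choose a countable set $D$ of indices such that every tuple fitted by some index is fitted by one in $D$. Let $\delta<\omega_1$ exceed all $a_i^\xi$ with $\xi\in D$.

There are an integer $m$ and an uncountable set of indices $\eta$ on which the following hold:

- $a_1^\eta>\delta$;
- each $\iota_{a_i^\eta}|\delta$ is a fixed function $\iota^i$;
- $g_1^\eta(n)\le g_i^\eta(n)$ for all $i$ and all $n\ge m$.

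For some $n\ge m$ the numbers $g_1^\eta(n)$ are unbounded on this set. Take a sequence of its elements along which they tend to infinity. After passing to a subsequence, there is for each $i$ an $n_i\le n$ such that $g_i^\eta|n_i$ is a fixed sequence $t_i$ and $g_i^\eta(n_i)\to\infty$.

Let $\xi\in D$ fit $(t_1,\dots,t_k)$. Then $\Delta(a_i^\xi,a_i^\eta)\ge n_i$. Far enough along the sequence,
$$g_i^\eta(\Delta(a_i^\xi,a_i^\eta))\ge g_i^\eta(n_i)\ge\iota^i(a_i^\xi)\qquad\text{for all }i.\quad\square$$

In [14] the set $H(\beta)$ is made to converge to $\beta$ in a locally compact topology. In the resulting function space the non-negative cone is a support set. We instead make every function change sign in the limit.

**Theorem 2** (A non-separable space with central solutions). *If $\mathfrak b=\aleph_1$, and in particular under the continuum hypothesis, there is a Banach space of density $\aleph_1$ in which every convex program has a central solution.*

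**Proof.** (The space) For $\alpha\in H(\beta)$ choose a set $W(\alpha,\beta)=W_l(\alpha)$ with $l>\Delta(\alpha,\beta)$. All its points $\gamma$ satisfy $\Delta(\gamma,\beta)=\Delta(\alpha,\beta)$. Only finitely many $\alpha\in H(\beta)$ share a value of $\Delta(\alpha,\beta)$. So by taking each $l$ large we can make these sets pairwise disjoint for fixed $\beta$.

Define $u_\beta:\omega_1\to\{0,1,-1\}$ recursively by
$$u_\beta(\beta):=1,\qquad u_\beta:=-u_\alpha\ \text{ on }W(\alpha,\beta)\ \ (\alpha\in H(\beta)),\qquad u_\beta:=0\ \text{ elsewhere}.$$
The support $U_\beta$ of $u_\beta$ lies in $[0,\beta]$, and $u_\beta=-1$ on $H(\beta)$. Let $E$ be the closed span of the $u_\beta$ in $\ell_\infty(\omega_1)$. Its elements have countable support. Its density is $\aleph_1$, since the $u_\beta$ are at mutual distance at least $1$.

We claim that for all $x\in E$ and $\beta<\omega_1$,
$$\lim_{n\to\infty}\ \sup_{\gamma\in U_\beta\cap W_n(\beta)}|x(\gamma)-x(\beta)u_\beta(\gamma)|=0.\tag{3}$$
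It suffices to prove this for $x=u_\xi$, and we use induction on $\xi$. The case $\xi=\beta$ is trivial. If $\xi\ne\beta$ and $n$ is large, then $W_n(\beta)$ misses $\xi$, and it either lies in one $W(\alpha,\xi)$ or misses all of them. So on $W_n(\beta)$ the function $u_\xi$ equals either $-u_\alpha$ for some $\alpha<\xi$, or $0$. This proves (3).

(The dual space) Let $\pi_\gamma\in E^*$ be evaluation at $\gamma$, and let $K:=\{0\}\cup\{\pm\pi_\gamma\mid\gamma<\omega_1\}$. Consider the weak* limit of the $\pi_\gamma$ along an ultrafilter on $\omega_1$. If the ultrafilter contains no $U_\beta$, the limit is $0$. Otherwise let $\beta$ be least such that it contains $U_\beta$. The set $U_\beta\setminus W_n(\beta)$ is covered by finitely many $U_\alpha$ with $\alpha<\beta$. Hence the ultrafilter contains every $U_\beta\cap W_n(\beta)$, and by (3) the limit is $\pm\pi_\beta$.

Thus $K$ is weak* compact, and $E$ embeds isometrically in $C(K)$. The countable open sets $\{\varphi\in K\mid\varphi(u_\beta)\ne0\}$ cover $K\setminus\{0\}$. By inner regularity, every Radon measure on $K$ is therefore concentrated on a countable set. The Hahn–Banach and Riesz theorems now show that the finite rational combinations of the $\pi_\gamma$ are norm dense in $E^*$.

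(Condition (d)) Suppose that (2) holds, scaled so that $\|y_\alpha\|=1$, and let $\varepsilon:=1/10$. Choose finite rational combinations $\psi_\alpha$ of evaluations with $\|\varphi_\alpha-\psi_\alpha\|<\varepsilon$. By the $\Delta$-system lemma [10] we may pass to an uncountable set of indices on which
$$\psi_\alpha=\psi+\sum_{i=1}^k\lambda_i\pi_{a_i^\alpha}.$$
Here $\psi$, $k$ and the $\lambda_i$ are fixed, and the increasing tuple $a^\alpha$ lies wholly below $a^\beta$ when $\alpha<\beta$.

Given $\alpha$, take $\beta>\alpha$ such that $a^\beta$ misses the support of $y_\alpha$. Since $\varphi_\beta(y_\alpha)=0$ and $\varphi_\alpha(y_\alpha)=1$, we obtain
$$|\psi(y_\alpha)|<\varepsilon,\qquad\sum_i\lambda_iy_\alpha(a_i^\alpha)>1-2\varepsilon.\tag{4}$$
In particular $k\ge1$. By (3) there is an $n_\alpha$ such that
$$\sum_i|\lambda_i|\,|y_\alpha(\gamma_i)+y_\alpha(a_i^\alpha)|<\varepsilon\quad\text{whenever }\gamma_i\in H(a_i^\alpha)\cap W_{n_\alpha}(a_i^\alpha)\text{ for all }i.\tag{5}$$
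Pass to an uncountable set of indices on which $n_\alpha=n$ is constant and each $g_{a_i^\alpha}|n$ is constant. Lemma 2 gives $\alpha<\beta$ with $a_i^\alpha\in H(a_i^\beta)\cap W_n(a_i^\beta)$ for all $i$. By (4) and (5),
$$\varphi_\alpha(y_\beta)<\varepsilon+\psi(y_\beta)+\sum_i\lambda_iy_\beta(a_i^\alpha)<5\varepsilon-1<0.$$
This contradicts (2), so Theorem 1 applies. $\square$

We turn to density $\aleph_2$. Todorcevic [15] proved in ZFC that every space $C(K)$ of density greater than $\aleph_1$ contains a support set. This applies in particular to the consistent example of Brech and Koszmider [3], which has density $\aleph_2$ and no uncountable biorthogonal system. We shall show that general Banach spaces can escape this bound.

As in [11], the space is assembled from finite dimensional ones, and (2) is defeated by averaging many copies of a vector. The additional ingredient is an amalgamation that reverses a sign while preserving a family of estimates *with the same constant*.

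A *system* on a finite set $F$ of ordinals is a family of vectors $e_j\in\mathbb Q^F$, $j\in F$, with $e_j(j)=1$ and $e_j(i)=0$ for $i>j$. For $A\subset F$ let $V_A$ be the real span of $\{e_j\mid j\in A\}$, and let $\|x\|_A:=\max_{i\in A}|x(i)|$. An empty maximum is $0$. By triangularity, restriction to $A$ maps $V_A$ bijectively onto $\mathbb R^A$. We say that $A$ *controls* the system if
$$|x(i)|\le\tfrac12\|x\|_A\qquad\text{for all }x\in V_A,\ i\in F\setminus A.$$
For such $x$ and $i$ we then have the sharper estimate
$$|x(i)|\le\tfrac12\max\{|x(j)|\mid j\in A,\ j>i\}.\tag{6}$$
Indeed, subtracting a suitable combination of the $e_j$ with $j\in A$, $j<i$, makes $x$ vanish on $A$ below $i$ and changes nothing at or above $i$.

A system on $G\supset F$ *extends* a system on $F$ if its vectors $e_j$, $j\in F$, restrict to the given ones, and $\|x\|_G=\|x\|_F$ for all $x$ in their span. This relation is transitive.

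**Lemma 3.** *Let $k\ge1$, and let a system on a disjoint union $F=R\cup T$ be controlled by $R$. For $-k\le a\le k$ let $F_a=R\cup T_a$ carry a copy of it, under an order isomorphism that fixes $R$ pointwise and sends $i\in T$ to $i_a$. Assume that the $T_a$ are pairwise disjoint and that $i_a<i_b$ for $a<b$.*

*Then there is a system on $G:=\bigcup_aF_a$ that extends all the copies and has the following two properties.*

*First, let $J_a:\mathbb R^F\to\mathbb R^G$ be the linear map sending each $e_j$ to the basis vector indexed by the copy of $j$ in $F_a$. Then for all $y\in\mathbb R^F$,*
$$\Big\|\frac1k\sum_{a>0}J_ay+\frac15J_0y-\frac6{5k}\sum_{a<0}J_ay\Big\|_G\le\frac2k\|y\|_F.\tag{7}$$

*Second, a set $D\subset G$ controls the new system if, for some $b$, the set $D\cap F_b$ controls the system on $F_b$ and one of the following holds:*

(i) *$D\setminus T_b$ is an initial segment of $R\cup\bigcup_{a<b}T_a$;*

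(ii) *$D\subset F_b$, and $D\cap R$ is an initial segment of $D$.*

**Proof.** (The system) For $x\in\mathbb R^F$ let $Px$ be the element of $V_R$ that agrees with $x$ on $R$, and let $Qx:=x-Px$. Then $Qe_r=0$ for $r\in R$. For $j\in T$, triangularity gives
$$Pe_j\in\operatorname{span}\{e_r\mid r\in R,\ r<j\},\qquad Qe_j(i)=0\ \text{ for }i>j.\tag{8}$$
Put $m_{aa}:=1$, put $m_{0a}:=-1/5$ for $a>0$, and put $m_{ca}:=0$ in all other cases. Thus $m_{ca}\ne0$ implies $c\le a$. Define
$$(J_ax)(r):=x(r)\quad(r\in R),\qquad(J_ax)(i_c):=Px(i)+m_{ca}Qx(i)\quad(i\in T).$$
The new basis vector with index $r\in R$ is $J_ae_r$, which does not depend on $a$. The one with index $j_a$ is $J_ae_j$.

These vectors are rational, and $J_ax$ restricts on $F_a$ to the copy of $x$. For triangularity it remains to check that $(J_ae_j)(i_c)=0$ when $i,j\in T$ and $i_c>j_a$. Every $r\in R$ below $j$ is then below $i$, so $Pe_j(i)=0$ by (8). If $m_{ca}Qe_j(i)\ne0$, then $c\le a$ and $i\le j$, whence $i_c\le j_a$, which is excluded.

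Outside $F_a$, each coordinate of $J_ax$ has the form $Px(i)$ or $\frac65Px(i)-\frac15x(i)$. Its absolute value is at most $\frac45\|x\|_F$. So the new system extends each copy.

(Inequality (7)) The coefficients in (7) sum to zero, so the coordinates in $R$ and all the terms involving $Py$ vanish. On $T_0$ the terms involving $Qy$ cancel as well. Every other coordinate has absolute value at most $\frac6{5k}\|Qy\|_F\le\frac9{5k}\|y\|_F$.

(Control by $D$) Let $S:=D\cap R$, and let $A_a\subset F$ correspond to $D\cap F_a$. Take $x\in V_D$ with $\|x\|_D\le1$. Write
$$x=J_bx_b+\sum_{a<b}J_ax_a,\qquad x_b\in V_{A_b},\quad x_a\in V_{A_a\cap T}\ \ (a<b).$$
In case (ii) the sum is zero. In case (i) we have $Px_a\in V_S$ for $a<b$, by (8). In both cases the restriction of $x$ to $F_b$ is the copy of
$$z:=x_b+\sum_{a<b}Px_a\in V_{A_b}.$$
Therefore $\|z\|_F\le1$, and $|z|\le\frac12$ outside $A_b$. This gives the required bound on $F_b\setminus D$.

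Now let $i_c\notin D$ with $c\ne b$. Then
$$x(i_c)=Pz(i)+m_{cb}Qz(i)+\sum_{a<b}m_{ca}Qx_a(i).$$
A non-zero term in the last sum could occur only in case (i). It would require $c\le a<b$ and some $j\in T$ with $j\ge i$ and $j_a\in D$. But then $i_c\le j_a$, and (i) gives $i_c\in D$. So the sum vanishes.

If $m_{cb}=0$, we get $|x(i_c)|=|Pz(i)|\le\frac12$. Otherwise $c=0<b$ and
$$x(i_0)=\tfrac65Pz(i)-\tfrac15z(i).\tag{9}$$

Suppose that $S$ has no element above $i$. This is always so in case (i), since $i_0\notin D$. Then $|z(r)|\le\frac12$ for all $r\in R$ above $i$, and (6) gives $|Pz(i)|\le\frac14$. By (9), $|x(i_0)|\le\frac3{10}+\frac15=\frac12$.

There remains case (ii) with $i<\max S$. Here $i\notin A_b$. Write $z=z'+z''$, where $z'\in V_S$ agrees with $z$ on $S$. Since $S$ is an initial segment of $A_b$, the vector $z'$ vanishes on $A_b\setminus S$, while $z''$ vanishes on $S$. Thus $\|z'\pm z''\|_{A_b}\le1$, and control by $A_b$ gives
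$$|z'(l)|+|z''(l)|\le\tfrac12\qquad(l\in F\setminus A_b).\tag{10}$$
It follows that $\|z'\pm2z''\|_R\le1$. Since $Pz'=z'$, control by $R$ gives
$$|z'(i)|+2|Pz''(i)|\le\tfrac12.\tag{11}$$
Put $\mu:=\frac12-|z'(i)|\ge0$. By (9), (10) and (11),
$$|x(i_0)|=\big|z'(i)+\tfrac65Pz''(i)-\tfrac15z''(i)\big|\le|z'(i)|+\tfrac35\mu+\tfrac15\mu\le\tfrac12.\quad\square$$

We now assemble the systems by forcing. We follow Todorcevic's method of using countable models as side conditions [14]. The standard facts on elementary submodels and proper forcing that we need are in [8].

Fix surjections $s_\xi:\omega_1\to\xi$ for $0<\xi<\omega_2$. A *layer* is a countable set $N\subset\omega_2$ such that $h(N):=N\cap\omega_1$ is an ordinal and $N\cap\xi=s_\xi[h(N)]$ for every non-zero $\xi\in N$. We write $o(N)$ for the order type of $N$, so that $h(N)\le o(N)<\omega_1$. It is immediate that for layers $N$ and $N'$,
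$$h(N)\le h(N')\ \Rightarrow\ N\cap N'\text{ is an initial segment of }N.\tag{12}$$

A *condition* $p$ consists of a system on a finite set $F_p\subset\omega_2$ and a finite set $\mathcal N_p$ of layers, such that:

(C1) $F_p\cap N$ controls the system for each $N\in\mathcal N_p$;

(C2) if $N,N'\in\mathcal N_p$ and $h(N)<h(N')$, then $o(N)<h(N')$.

We put $q\le p$ if the system of $q$ extends that of $p$ and $\mathcal N_q\supset\mathcal N_p$. Let $\mathbb P$ be this partial order.

By a *model* we mean a countable elementary submodel $M$ of $H_\chi$, for a large regular $\chi$, that contains $\mathbb P$ and the sequence $(s_\xi)$. Then $M\cap\omega_2$ is a layer. If $p\in\mathbb P\cap M$, adding this layer to $p$ gives a condition $p^M\le p$. Indeed, $F_p\subset M$, and the layers of $p$ have order types in $M$.

**Lemma 4.** *Let $M$ be a model and let $L:=M\cap\omega_2$. Let $\mathcal A\in M$ be a set of pairs $(q',L')$ with $q'\in\mathbb P$ and $L'\in\mathcal N_{q'}$, and let $(q,L)\in\mathcal A$. Then for every $k\ge1$ there are pairs $(q_a,L_a)\in\mathcal A$, $-k\le a\le k$, such that:*

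(a) *$(q_k,L_k)=(q,L)$, the other pairs belong to $M$, and $h(L_a)$ is strictly increasing in $a$;*

(b) *the systems of the $q_a$ satisfy the hypotheses of Lemma 3;*

(c) *the system given by that lemma, together with $\bigcup_a\mathcal N_{q_a}$, is a condition extending every $q_a$.*

**Proof.** Put $R:=F_q\cap L$ and $T:=F_q\setminus L$. For $i\in T$ let $\eta(i)$ be the least ordinal of $M$ above $i$. For a pair $(q',L')$, call $F_{q'}\setminus L'$ its *tail*, and call $N\in\mathcal N_{q'}$ *low* if $h(N)<h(L')$. Let $\mathcal A'$ consist of the pairs $(q',L')\in\mathcal A$ such that:

- $F_{q'}\cap L'=R$;
- the system of $q'$ is a copy of that of $q$, under an order isomorphism that fixes $R$ pointwise and sends each $i\in T$ to some $i'<\eta(i)$;
- the set of values $(h(N),o(N))$ of the low layers is the same as for $(q,L)$.

By (C2) these values lie in $M$. The other parameters in this definition are $R$, its positions in $F_q$, a rational matrix and the ordinals $\eta(i)$, and they lie in $M$ too. Hence $\mathcal A'\in M$. Clearly $(q,L)\in\mathcal A'$.

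For members of $\mathcal A'$, say that $(q',L')$ *precedes* $(q'',L'')$ if:

- $F_{q'}\subset L''$;
- every $N\in\mathcal N_{q'}$ satisfies $N\subset L''$ and $o(N)<h(L'')$;
- the tail of $(q',L')$ misses the low layers of $(q'',L'')$;
- $i'<i''$ for all $i\in T$.

Suppose we have chosen finitely many members of $\mathcal A'\cap M$, possibly none, that precede $(q,L)$. Let $\mathcal B\in M$ be the set of members of $\mathcal A'$ that are preceded by all of them. We show that some member of $\mathcal B\cap M$ precedes $(q,L)$.

The pair $(q,L)$ belongs to $\mathcal B$, and its tail misses every countable set that belongs to $M$. By elementarity, every countable subset of $\omega_2$ is missed by the tail of some member of $\mathcal B$. So there is an $\omega_1$-sequence in $\mathcal B$ with pairwise disjoint tails. Let $i^\alpha$ be the copy of $i\in T$ in its $\alpha$th term. A one-to-one $\omega_1$-sequence of ordinals has an uncountable increasing subsequence, so we may assume that each $i^\alpha$ increases strictly with $\alpha$. By elementarity we may take the sequence in $M$.

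For $i\in T$ and a low layer $N$ of $(q,L)$, the set $\{\alpha<h(L)\mid i^\alpha\in N\}$ has order type at most $o(N)<h(L)$. The union of these finitely many sets has order type at most the natural sum of their order types. That sum is a countable ordinal in $M$, and hence is less than $h(L)$. So some $\alpha<h(L)$ lies outside the union.

The $\alpha$th term of the sequence belongs to $M$. Hence its domain and its layers are subsets of $L$, and its layers have order types below $h(L)$. Its tail misses the low layers of $(q,L)$ by the choice of $\alpha$. Finally $i^\alpha<i$, because $i^\alpha\in M$ and $i^\alpha<\eta(i)$. Thus this term precedes $(q,L)$.

Repeating this step $2k$ times gives pairs $(q_a,L_a)$, ending with $(q,L)$, each of which precedes all later ones. This proves (a). Their tails $T_a$ are pairwise disjoint, since for $a<b$ we have $T_a\subset L_b$ and $T_b\cap L_b=\emptyset$. The set $R$ controls each system by (C1). This proves (b).

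To verify (C1) for the amalgam on $G=\bigcup_aF_{q_a}$, let $N\in\mathcal N_{q_b}$ and $D:=N\cap G$. For $c>b$ we have $N\subset L_c$, so $N$ misses $T_c$.

- If $N$ is not low, then $N\cap L_b$ is an initial segment of $L_b$ by (12). Since $R\cup\bigcup_{a<b}T_a\subset L_b$, case (i) of Lemma 3 applies.
- If $N$ is low, it also misses $T_a$ for $a<b$, and $N\cap L_b$ is an initial segment of $N$ by (12). So case (ii) applies.

To verify (C2), let $N\in\mathcal N_{q_a}$ and $N'\in\mathcal N_{q_b}$ with $a<b$. If $N'$ is not low, then $h(N)\le o(N)<h(L_b)\le h(N')$. If $N'$ is low, some layer of $q_a$ has the same values of $h$ and $o$ as $N'$, and (C2) for $q_a$ applies. $\square$

**Theorem 3** (A space of density $\aleph_2$ with central solutions). *The forcing $\mathbb P$ preserves cardinals and adds a Banach space of density $\aleph_2$ in which every convex program has a central solution. If the ground model satisfies the generalized continuum hypothesis, then $\mathfrak c=\aleph_2$ in the extension.*

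**Proof.** (Cardinals) Let $M$ be a model, let $p\in\mathbb P\cap M$, and let $\mathcal D\in M$ be dense. Given $q\in\mathcal D$ with $q\le p^M$, apply Lemma 4 to the set of all pairs $(q',L')$ with $q'\in\mathcal D$ and $L'\in\mathcal N_{q'}$. It shows that $q$ is compatible with a member of $\mathcal D\cap M$. So $\mathbb P$ is proper, and it preserves $\aleph_1$.

Next consider $\aleph_2$ conditions. We may assume that their domains form a $\Delta$-system with root $R$, and that the remainders $F_p\setminus R$ lie above $R$. We may also assume that their systems are isomorphic, and that the finite set $\{(h(N),o(N))\mid N\in\mathcal N_p\}$ is the same for all of them. The layers of one condition meet only countably many of the remainders.

The free set theorem [7] states that if a countable set $\Phi(\alpha)\subset\omega_2$ is assigned to each $\alpha<\omega_2$, then there is a set of size $\aleph_2$ in which $\beta\notin\Phi(\alpha)$ for all distinct $\alpha,\beta$. So we may assume that no layer of one condition meets the remainder of another.

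Choose three of the conditions whose remainders lie one above another. The set $R$ controls their systems, because it is an initial segment of each domain. Lemma 3 with $k=1$ then gives a common extension: every layer falls under case (ii), and (C2) holds because the values $(h(N),o(N))$ are shared. Thus $\mathbb P$ has no antichain of size $\aleph_2$, and it preserves all cardinals above $\aleph_1$.

(The space) Any $\xi<\omega_2$ outside $F_p$ can be added to a condition $p$: let $e_\xi$ be the indicator of $\xi$, and put $e_j(\xi):=0$ for $j\in F_p$. A generic filter therefore determines functions $e_j:\omega_2\to\mathbb Q$ for all $j<\omega_2$. If $p$ is in the filter and $x$ is a combination of the $e_j$ with $j\in F_p$, then
$$\sup_{i<\omega_2}|x(i)|=\|x\|_{F_p}.\tag{13}$$
Let $E$ be the closed span of the $e_j$ in $\ell_\infty(\omega_2)$. They are at mutual distance at least $1$, so $E$ has density $\aleph_2$.

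(Condition (d)) Suppose that $p$ forces $(y_\alpha,\varphi_\alpha)_{\alpha<\omega_1}$ to satisfy (2) in $E$, scaled so that $\|\varphi_\alpha\|=1$. Take a model $M$ that contains $p$ and the name of this sequence, and put $L:=M\cap\omega_2$. Choose $q\le p^M$ and rationals $\lambda_1,\dots,\lambda_n$, where $F_q=\{j_1<\dots<j_n\}$, such that
$$q\ \text{ forces }\ \Big\|y_{h(L)}-\sum_{l=1}^n\lambda_le_{j_l}\Big\|<\frac1{24}.\tag{14}$$
Let $\mathcal A\in M$ be the set of pairs $(q',L')$ with $q'\le p$, $L'\in\mathcal N_{q'}$ and $|F_{q'}|=n$ that satisfy (14) with the same coefficients $\lambda_l$, the elements of $F_{q'}$ replacing the $j_l$. Let $y:=\sum_l\lambda_le_{j_l}\in\mathbb R^{F_q}$, and apply Lemma 4 with $k>20\|y\|_{F_q}$. Put $\alpha_a:=h(L_a)$ and
$$w:=\frac1k\sum_{a>0}y_{\alpha_a}+\frac15y_{\alpha_0}-\frac6{5k}\sum_{a<0}y_{\alpha_a}.$$
The absolute values of these coefficients sum to $12/5$. By (7), (13) and (14), the common extension given by Lemma 4 forces
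$$\|w\|<\frac1{10}+\frac{12}5\cdot\frac1{24}=\frac15.$$
But the $\alpha_a$ increase, so by (2) it also forces $\varphi_{\alpha_0}(w)\ge\frac15$. This is a contradiction. Hence $E$ has no semi-biorthogonal sequence, and Theorem 1 applies.

(The continuum) Theorem 1 gives $\mathfrak c\ge\aleph_2$ in the extension. Under the generalized continuum hypothesis $|\mathbb P|=\aleph_2$. Since antichains have size at most $\aleph_1$, there are at most $\aleph_2^{\aleph_1}=\aleph_2$ nice names for subsets of $\mathbb N$. So $\mathfrak c=\aleph_2$. $\square$

We conclude by comparing the two examples with the bound of Theorem 1.

**Corollary 2** (Attainment of the density bound). *Assume the continuum hypothesis, or work in the extension of Theorem 3 with $\mathfrak c=\aleph_2$. Then an infinite cardinal $\kappa$ is the density of a Banach space in which every convex program has a central solution if and only if $\kappa\le\mathfrak c$.*

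*If ZFC is consistent, the following statement is independent of it: on every Banach space of density greater than $\aleph_1$, some Lipschitz convex function has minimizers but no central minimizer.*

**Proof.** The first assertion follows from Theorems 1, 2 and 3 by passing to closed subspaces. The statement in the second assertion holds under the continuum hypothesis by Theorem 1, and it fails in the extension of Theorem 3. The generalized continuum hypothesis is consistent relative to ZFC [6]. $\square$

The proof of Theorem 3 depends on (12), which is special to $\omega_2$. We do not know whether density $\aleph_3$ is consistently possible.
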